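# The Logarithmic Price of Online Rounding for Packing Problems with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** General frameworks for online packing with predictions compute fractional solutions and leave integrality to an online rounding step. We determine the cost of this step under a matroid constraint. For matroids of rank $r$, the best online rounding ratio is $(\log r)^{-1+o(1)}$. The impossibility result holds for binary and for transversal matroids known in advance. It holds even when every arriving coordinate equals $1/(1+\varepsilon)$, for any fixed $\varepsilon\in(0,1]$. Consequently, with profits in $[1,\rho]$, a feasible and nearly optimal fractional prediction gives an integral algorithm a worst-case ratio of only $(\log\rho)^{-1+o(1)}$, which is achievable with no prediction. The same is true of an integral prediction that exceeds no capacity by more than a factor $1+\varepsilon$.

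## 1 Introduction

An online algorithm must commit to each decision before it sees the rest of its input. Algorithms with predictions also receive a suggested decision. They aim to do nearly as well as the suggestions while retaining a worst-case guarantee.

Bamas, Maggiori and Svensson [3] brought the primal-dual method to this setting for covering problems. Thắng and Dürr [16] proposed a counterpart for packing problems with non-linear objectives. Their algorithm is fractional. To obtain integral solutions, in particular under matroid constraints, they point to the online contention resolution schemes of Feldman, Svensson and Zenklusen [9], which lose only a constant factor.

However, the matroid scheme of [9] is computed from the whole fractional vector before the first arrival. An online algorithm produces that vector one coordinate at a time. A second issue is that [16] assigns value zero to an infeasible prediction, however slight the violation. A fractional algorithm could simply scale such a prediction down, but it is not clear what an integral algorithm can recover.

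We show that both issues have the same answer: the loss is a full logarithm, up to $\log\log$ factors. For linear objectives, this is as large as the loss from having no prediction at all.

### 1.1 Problem and Model

**Matroid packing.** Let $M$ be a matroid with rank function $\mathrm{rk}$ and rank at most $r$. A sequence $E$ of distinct elements arrives online. It is chosen by an oblivious adversary, and its length is unknown. The algorithm irrevocably accepts or rejects each element. The accepted set $I$ must be independent.

**Objective function.** In the linear case each element arrives with a profit $w_e\in[1,\rho]$, and the objective is $w(I)$. More generally, the objective is a monotone submodular function $f$ with $f(\emptyset)=0$. Its multilinear extension is $F(x)=\mathbb E f(Q)$, where $Q$ contains each $e$ independently with probability $x_e$. We write $\mathrm{OPT}$ for the offline optimum. We assume $r,\rho\ge2$, and $\log$ has base 2.

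**Predictions.** Each element arrives with a number $x_e\in[0,1]$. The prediction $x$ is *$\kappa$-feasible* if
$$x(S)\le \kappa\cdot \mathrm{rk}(S)\qquad\text{for all }S\subseteq E .$$
It is *feasible* if this holds with $\kappa=1$. By Edmonds' theorem [8], the feasible vectors are exactly the convex combinations of independent sets. An algorithm is *$c$-consistent* on a class of predictions if $\mathbb E f(I)\ge c\,F(x)$ throughout the class.

**Online rounding.** An algorithm has *rounding ratio* $c$ on a class of vectors if $\Pr[e\in I]\ge c\,x_e$ for every $x$ in the class and every $e$. The default class is that of all feasible vectors.

### 1.2 Approach and Contribution

Our main result says that an online algorithm must lose almost all the profit, even when the entire input is almost independent.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $\varepsilon\in(0,1]$ and $R\ge16$, there is a binary matroid $M$ of rank at most $R$ such that, for every randomized online algorithm that knows $M$, some nonempty sequence $E$ with profits in $[1,R]$ satisfies*
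$$|S|\le(1+\varepsilon)\,\mathrm{rk}(S)\ \text{ for all }S\subseteq E,\qquad\text{and}\qquad \mathbb E\,w(I)\le C\,\frac{(\log\log R)^3}{\varepsilon^2\log R}\;w(E).$$
*The same holds with "transversal" in place of "binary".*

Simple algorithms show that the exponent of $\log R$ is optimal. They need only an independence oracle for the elements that have arrived.

**Theorem 2.** *There are polynomial-time online algorithms with the following guarantees.*

*(a) Rounding ratio and consistency $\Omega(1/\log r)$ on 2-feasible fractional predictions.*

*(b) Rounding ratio and consistency $\Omega(1/(1+\varepsilon\log r))$ on $(1+\varepsilon)$-feasible integral predictions, where $\varepsilon\in(0,1]$.*

*The consistency bounds hold for all monotone submodular objectives. For linear objectives, $r$ may be replaced by $\rho$ in the consistency bound of (b).*

**Idea of the lower bound.** Suppose that the algorithm accepts a vector $t+v$, where $v$ is already spanned by accepted vectors. Then $t$ becomes spanned. Consider a tournament with $L$ stages that repeatedly pairs up coordinates $t,v$, offers $t+v$, and keeps $t$. If the algorithm could not see $v$, accepting a fraction $q$ of a stage would multiply the fraction of spanned coordinates by about $1+q$. Starting from a polynomially small fraction, the accepted fractions could then sum to only $O(\log L)$.

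There are two obstacles. First, the algorithm does see the vector. We therefore hide $v$ among many candidates and choose the real partner after the algorithm has decided. For every possible choice, the remaining candidates are shared so heavily by the surviving elements that they span few dimensions and can be factored out.

Second, the relative dimension of the space that is factored out doubles at every stage. Paying for this directly would make the logarithm of the rank quadratic in $L$. We use a potential that follows only short chains of partners, which keeps it nearly linear in $L$.

The theorems have the following applications.

- **Online rounding.** The optimal ratio for matroids is $(\log r)^{-1+o(1)}$. It is constant when $x$ is known in advance.
- **Fractional predictions.** In the worst case, a nearly optimal feasible fractional prediction improves the ratio of integral algorithms by at most a $\mathrm{poly}(\log\log\rho)$ factor.
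- **Infeasible predictions.** The best consistency with an integral prediction drops from $1$ to $(\log r)^{-1+o(1)}$ under any fixed violation $\varepsilon\in(0,1]$.

### 1.3 Related work

Grigorescu, Lin and Song [11] give fractional algorithms for concave packing with fractional and approximately feasible predictions. Choo, Jin and Shin [6] and Lindermayr, Megow and Paul [14] use fractional predictions for matching and AdWords. Theorem 1 shows that constant consistency of this kind does not extend to integral solutions under a matroid constraint.

The closest work on our rounding problem is by Naor, Srinivasan and Wajc [15], whose notion of rounding ratio we use. They obtain ratio $1$ for uniform matroids and $0.652$ for bipartite matchings, and they rule out ratios above $2\sqrt2-2$ for matchings. When $x$ is known in advance, every matroid has an online contention resolution scheme with constant ratio [9, 13]. Fu et al. [10] rule out a constant ratio for schemes that see only $O(1)$ samples from $x$. Their argument relies on hiding $x$, whereas here $x_e$ is revealed before the decision on $e$.

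Our algorithms use known ideas. Buchbinder, Naor, Ravi and Singh [5] analyse an online matroid rounding by covering a random sample with few independent sets, and Theorem 2(a) is a first-fit version of that idea. Lemma 7 is a dual form of the sampling principle for matroids with many disjoint bases; see Karger [12].

In the lower bound, tournaments are a classical device, as in [2]. The set system of Lemma 1 is a well-separated version of the extremal example for Bollobás' set-pair inequality [4].

## 2 Lower Bound for Matroid Packing

**Parameters.** Fix integers $g,L\ge2$, and put
$$\sigma=\frac1{2L^g},\qquad \delta=\frac\sigma L,\qquad K=\delta^{-2},\qquad D=\lceil\log(1/\delta)\rceil .$$
Let $m$ be the least integer such that
$$2^{m/4}\ge K(L+1)^D/\delta. \tag{1}$$
Then $m=O(g\log^2L)$ and $2^{m/4}\ge K^2$. Put $b=2^m$ and $\Gamma=b^2+Kb\le2b^2$.

**Lemma 1.** *There are sets $A_0,\dots,A_K\subseteq[2m]$ of size $m$ with $|A_k\setminus A_{k'}|\ge m/4$ for all $k\ne k'$.*

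*Proof.* Choose the sets one after another, each containing one index from every pair $\{2i-1,2i\}$. By Hoeffding's inequality, a random such set differs from a given one in fewer than $m/4$ pairs with probability at most $e^{-m/8}<1/K$. So the next set can be chosen whenever at most $K$ have been chosen. ∎

A *$k$-cell* is a subset of $\{0,1\}^{2m}$ obtained by fixing all coordinates outside $A_k$. The $k$-cells partition the cube into $b$ sets of size $b$. On any $k$-cell:

- the restriction $y\mapsto y|_{A_k}$ is injective;
- for $k'\ne k$, the restriction $y|_{A_{k'}}$ takes at most $b\,2^{-m/4}$ values.

**Formulation.** Let $V$ be a set of $K\Gamma^L$ *terminals*. The elements of $M$ are all $(K+1)$-subsets of $V$. Each is represented by a vector in $\mathbb F^V$ with exactly that support, and we identify terminals with unit vectors.

Taking $\mathbb F=\mathbb F_2$ gives a binary matroid. Taking $\mathbb F=\mathbb R$ with algebraically independent nonzero entries gives a transversal matroid, because such vectors are independent if and only if their supports have distinct representatives [7]. The proof uses only the supports, so it covers both cases.

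**Construction.** The input is random and does not depend on the algorithm. It has stages $j=0,\dots,L-1$, and "the start of stage $L$" means the end of the construction. At the start of stage $j$, the *live* terminals are partitioned into $K\Gamma^{L-j}$ *blocks* of size $b^j$. Initially all terminals are live.

The construction also maintains a graph on $V$, whose edges are called *links*, and places *marks* on some terminals. Initially there are no links or marks. A terminal is *silent* if some marked terminal is at distance less than $g$ from it in this graph.

Stage $j$ has four steps.

1. **Arrangement.** Form $K\Gamma^{L-j-1}$ *groups* of $\Gamma$ positions. Each group has a *host* position for every $y\in\{0,1\}^{2m}$. It also has a *donor* position $(k,u)$ for every $k\in[K]$ and $u\in\{0,1\}^{A_k}$; we call $k$ its *type*. Assign the blocks to the positions by a uniformly random bijection. Independently, number the terminals of each block in uniformly random order.

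2. **Arrivals.** Let $t$ be terminal number $a$ in host position $y$. Let $v_k(t)$ be terminal number $a$ in position $(k,y|_{A_k})$ of the same group. Unless $t$ is silent, the element $e_t$ with support $\{t,v_1(t),\dots,v_K(t)\}$ arrives. These elements arrive in a fixed order of positions and numbers.

3. **Selection.** After all these arrivals, each group independently draws an index $k^*$. It equals $0$ with probability $\sigma$ and is otherwise uniform in $[K]$. The group then draws a uniformly random $k^*$-cell $B$. The $b$ host blocks with $y\in B$ merge into one new block. All other terminals of the group cease to be live.

4. **Links and marks.** Classify each arrived element $e_t$, with host position $y$, as follows.
   - If $y\in B$ and $k^*\ge1$, it is a *link*, with *ends* $t$ and $v_{k^*}(t)$.
   - If $y\in B$ and $k^*=0$, it is a *seed*.
   - If $y\notin B$, it is a *cap*.

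   Seeds and caps are the marks. Such an element is placed on $t$, which is its only end.

The arriving elements are distinct, since elements of one stage have different hosts and donors are never used in later stages. Let $E^*$ be the set of all arriving elements.

**Lemma 2.** *In every outcome, $|S|\le(1+2/g)\,\mathrm{rk}(S)$ for all $S\subseteq E^*$.*

*Proof.* In one stage, each live terminal is an end of at most one new element. For donors, this follows from the injectivity of $y\mapsto y|_{A_{k^*}}$ on $B$. Each new link joins two live terminals, exactly one of which stays live. By induction, the links form a forest in which every tree has at most one live terminal.

A new mark or link has a host that is not silent. Hence, again by induction, *any two marks in one tree are at distance at least $g$.*

Now consider the trees of the final forest. Each element *belongs* to the tree containing its ends. For a tree, let $\tau$ be the last stage at whose start it contains a live terminal. If a tree receives a cap in stage $j$, it never changes afterwards and has $\tau=j$.

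List the trees with a cap by increasing $\tau$, followed by the trees without a cap by decreasing $\tau$. We claim:

> If $v$ is in the support of $e$ but is not an end of $e$, then the tree of $v$ comes strictly after the tree of $e$.

Let $e$ arrive in stage $j$, so that $v$ is a donor in that stage. There are two cases.

- *$v$ receives no link in stage $j$.* Then its tree has no cap and has $\tau=j$. If the tree of $e$ has a cap, it comes earlier. Otherwise $e$ is a link or a seed. Its host stays live, so its tree has $\tau>j$ and again comes earlier.
- *$v$ receives a link in stage $j$.* Then $v$ has type $k^*$ and its tree has $\tau>j$. Since $v$ is not an end of $e$, the element $e$ is a cap. Its tree has $\tau=j$ and comes earlier.

This proves the claim.

Call $S_0\subseteq E^*$ *sparse* if each component of the graph on $V$ formed by the links of $S_0$ carries at most one mark of $S_0$. We show that sparse sets are independent.

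Suppose a linear dependency has nonzero coefficients exactly on a nonempty $S'\subseteq S_0$. Take the first tree to which an element of $S'$ belongs. By the claim, elements of $S'$ meet this tree only in their ends. So no terminal of this tree is an end of exactly one element of $S'$.

Consider a component, within this tree, formed by the links of $S'$ and containing an element of $S'$. If it has a link, then it has two leaves, and one of them carries no mark of $S'$. If it has no link, it is a single terminal with a single mark. In both cases some terminal is an end of exactly one element of $S'$, a contradiction.

Finally, let $S\subseteq E^*$ be arbitrary. Suppose a component formed by its links carries $\mu\ge2$ marks of $S$. A closed walk that traverses every link of the component twice visits all these marks. So the component has at least $\mu g/2$ links. Deleting all but one mark from each such component leaves a sparse set $S_0$ with $|S\setminus S_0|\le(2/g)|S_0|$. Since $|S_0|\le \mathrm{rk}(S)$, the lemma follows. ∎

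**Hubs.** For every block $T$ and $0\le d\le D$ we define a set $Z_d(T)$ of terminals, called *hubs*. It is empty for the initial blocks and for $d=0$.

Suppose a group draws $(k^*,B)$ and creates the block $T'$. Let
$$H=\{v_k(t): t\in T',\ k\in[K]\setminus\{k^*\}\}.$$
By the second property of cells, $|H|\le K2^{-m/4}|T'|$. For $d\ge1$ put
$$Z_d(T')=H\ \cup\ \bigcup_{T}Z_d(T)\ \cup\ \bigcup_{U}Z_{d-1}(U).$$
Here $T$ ranges over the $b$ host blocks merged into $T'$. The block $U$ ranges over the $b$ donor blocks of type $k^*$ in the group; there are none if $k^*=0$.

**Lemma 3.** *Every block satisfies $|Z_d(T)|\le\delta|T|$ for all $d\le D$. In every stage, the expected fraction of host terminals that are silent is at most $1/2$.*

*Proof.* Suppose that $h(0,d)=h(j,0)=0$ and
$$h(j+1,d)\le1+h(j,d)+h(j,d-1).\tag{2}$$
Then induction on $j$ gives $h(j,d)\le(j+1)^d-1$.

For the first assertion, let $K2^{-m/4}h(j,d)$ be the maximum of $|Z_d(T)|/|T|$ over the blocks at the start of stage $j$. Then (2) holds, and the assertion follows from (1).

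For the second, let $\sigma h(j,d)$ be the expected fraction of live terminals, at the start of stage $j$, that have a mark at distance less than $d$. A surviving terminal $t$ has this property after the stage only if one of the following holds:

- $k^*=0$;
- $t$ had the property before the stage;
- $k^*\ge1$ and $v_{k^*}(t)$ had a mark at distance less than $d-1$.

The selection is independent of the arrangement, and each numbered place holds a uniformly random live terminal. Hence (2) holds again. For $j<L$, the expected silent fraction among hosts is therefore $\sigma h(j,g)\le\sigma L^g=1/2$. ∎

**Potential.** Fix a deterministic algorithm. Let $W_j$ be the linear span of the elements it accepts before stage $j$. At the start of stage $j$, a terminal $t$ in a block $T$ is *$d$-exposed* if
$$t\in W_j+\operatorname{span}Z_d(T).$$
Define
$$\phi_j(t)=\sum_{d=1}^D2^{-d}\,\mathbf 1[t\text{ is $d$-exposed}]\in[0,1],$$
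and let $P_j$ be the average of $\phi_j$ over the live terminals. Note that $P_0=0$.

Let $n_j=K\Gamma^{L-j-1}b^{j+2}$ be the number of host terminals in stage $j$. For such a terminal, let $\chi(t)=1$ if $e_t$ arrives and is accepted, and let $\chi(t)=0$ otherwise. Put
$$q_j=\frac1{n_j}\sum_t\chi(t),\qquad \psi(t,0)=1,\qquad \psi(t,k)=\phi_j(v_k(t))\ \text{ for }k\in[K].$$

**Lemma 4.** *If a group draws $(k^*,B)$ in stage $j$ and creates $T'$, then*
$$\sum_{t\in T'}\phi_{j+1}(t)\ \ge\ \sum_{t\in T'}\Bigl(\phi_j(t)+\tfrac12\chi(t)\psi(t,k^*)\Bigr)-2\delta|T'| .$$

*Proof.* Fix $d\in[D]$ and let $Z=\operatorname{span}Z_d(T')$. Let $O_d$ be the set of terminals of $T'$ that were $d$-exposed before the stage. They lie in $W_j+Z$, so they remain $d$-exposed.

Let $N_d$ be the set of $t\in T'$ with $\chi(t)=1$ for which one of the following holds:

- $k^*=0$;
- $k^*\ge1$, $d\ge2$, and $v_{k^*}(t)$ was $(d-1)$-exposed before the stage.

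For $t\in N_d$, every terminal other than $t$ in the support of $e_t$ lies in $W_j+Z$. Since $e_t\in W_{j+1}$, the terminal $t$ is $d$-exposed after the stage.

If $t\in O_d\cap N_d$, then $e_t$ itself lies in $W_j+Z$. The elements accepted in stage $j$ are linearly independent modulo $W_j$. Therefore
$$|O_d\cap N_d|\le\dim Z\le\delta|T'|.$$
So at least $|O_d|+|N_d|-\delta|T'|$ terminals of $T'$ are $d$-exposed after the stage.

Multiply by $2^{-d}$ and sum over $d$. In both cases, $k^*=0$ and $k^*\ge1$, we have
$$\sum_{d=1}^D2^{-d}\,\mathbf 1[t\in N_d]\ge\tfrac12\chi(t)\psi(t,k^*)-2^{-D}.$$
Since $2^{-D}\le\delta$, the lemma follows. ∎

**Lemma 5.** *Every deterministic online algorithm satisfies*
$$\sum_{j=0}^{L-1}\mathbb E\,q_j\le5\ln(1+2L^g)+25 .$$

*Proof.* We use the following fact. An average of at least $K$ random variables in $[0,3/2]$ with pairwise non-positive covariances has variance at most $1/K=\delta^2$. Its expected absolute deviation from its mean is therefore at most $\delta$.

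Fix a stage $j$. For a host terminal $t$, write $\bar\phi(t)=\frac1K\sum_{k=1}^K\phi_j(v_k(t))$.

*The selection.* Condition on everything before step 3, including the algorithm's decisions in this stage. For each group, take the average of $\phi_j(t)+\frac12\chi(t)\psi(t,k^*)$ over its new block. Let $Y$ be the mean of these averages over all groups. Lemma 4 gives $P_{j+1}\ge Y-2\delta$.

Given $k^*$, every host terminal of a group survives with probability $1/b$. So the conditional mean of $Y$ is
$$\bar Y=\frac1{n_j}\sum_t\Bigl(\phi_j(t)+\tfrac12\chi(t)\bigl(\sigma+(1-\sigma)\bar\phi(t)\bigr)\Bigr).$$
There are at least $K$ groups and they draw independently. Hence $\mathbb E|Y-\bar Y|\le\delta$.

*The arrangement.* Now condition only on the history before stage $j$, which determines $\phi_j$. Each numbered place holds a uniformly random live terminal. For places in two different positions, the covariance of the values of $\phi_j$ equals the covariance of two block averages sampled without replacement. This is non-positive.

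The $K$ donors of a host place lie in different positions. So $\mathbb E|\bar\phi(t)-P_j|\le\delta$ for every host place. Likewise, the average $P_j'$ of $\phi_j$ over all host terminals is a mean of at least $K$ block averages sampled without replacement. So $\mathbb E|P'_j-P_j|\le\delta$.

*The growth.* Put
$$\xi_j=2\delta+|Y-\bar Y|+|P_j'-P_j|+\frac1{n_j}\sum_t|\bar\phi(t)-P_j| .$$
Then $\xi_j\ge0$ and $\mathbb E\,\xi_j\le5\delta$. Whatever the algorithm decides, $\chi(t)\bar\phi(t)\ge\chi(t)P_j-|\bar\phi(t)-P_j|$. Hence, in every outcome,
$$P_{j+1}+\xi_j\ \ge\ P_j+\tfrac12q_j\bigl(\sigma+(1-\sigma)P_j\bigr)\ \ge\ P_j+\tfrac14q_j(P_j+\sigma).$$
Add $\sigma$ to both sides and take logarithms. Since $\ln(1+q/4)\ge q/5$ on $[0,1]$, we obtain
$$\ln(P_{j+1}+\sigma)+\frac{\xi_j}{\sigma}\ \ge\ \ln(P_{j+1}+\sigma+\xi_j)\ \ge\ \ln(P_j+\sigma)+\frac{q_j}5 .$$
Sum over $j$ and take expectations. Using $P_0=0$, $P_L\le1$ and $L\delta=\sigma$, we get
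$$\frac15\sum_j\mathbb E\,q_j\le\ln(1+1/\sigma)+5. \qquad ∎$$

**Proof of Theorem 1.** Let $g=\lceil2/\varepsilon\rceil$.

*Profits.* Give every element of stage $j$ the profit
$$w_j=2^jn_0/n_j=(2\Gamma/b)^j\in[1,|V|].$$
Independently of the construction, draw $J\in\{0,\dots,L-1\}$ with $\Pr[J\ge j]=2^{-j}$. Let $E$ consist of stages $0,\dots,J$. By Lemma 2, every $S\subseteq E$ satisfies $|S|\le(1+\varepsilon)\,\mathrm{rk}(S)$.

*Ratio.* On $E$, a deterministic algorithm acts as it does on the corresponding prefix of $E^*$. Hence
$$\mathbb E\,w(I)=\sum_j2^{-j}w_jn_j\,\mathbb E\,q_j=n_0\sum_j\mathbb E\,q_j .$$
In the same way, Lemma 3 gives $\mathbb E\,w(E)\ge n_0L/2$. By Lemma 5,
$$\mathbb E\,w(I)\le\gamma\,\mathbb E\,w(E),\qquad\text{where}\quad \gamma=\frac{10\ln(1+2L^g)+50}{L}=O\Bigl(\frac{g\log L}{L}\Bigr).$$
Averaging over the coins extends this inequality to randomized algorithms. So for each randomized algorithm, some fixed sequence $E$ satisfies $\mathbb E\,w(I)\le\gamma\,w(E)$. This sequence is nonempty, because no terminal is silent in stage 0.

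*Size.* We have $\log|V|=\log K+L\log\Gamma\le C_0\,gL\log^2L$ for an absolute constant $C_0\ge1$. Choose
$$L=\Bigl\lfloor\frac{\log R}{C_0\,g\,(\log\log R)^2}\Bigr\rfloor .$$
If $L\ge2$, then $|V|\le R$ and $\gamma=O\bigl(g^2(\log\log R)^3/\log R\bigr)$, as required. If $L<2$, the factor in the theorem exceeds $1$ for a suitable $C$, and a single independent element suffices. ∎

### 2.1 Applications

#### 2.1.1 Applications to online rounding

**Proposition 1.** *The best rounding ratio achievable on all matroids of rank at most $r$ lies between $\Omega(1/\log r)$ and $O((\log\log r)^3/\log r)$.*

*Proof.* The first bound is Theorem 2(a). For the second, apply Theorem 1 with $\varepsilon=1$ and $R=r$, and present each element with $x_e=1/2$. This vector is feasible, and rounding ratio $c$ implies $\mathbb E\,w(I)\ge c\,w(E)/2$. ∎

The impossibility also applies to contention resolution schemes that learn $x_e$ only when $e$ arrives, since a rounding algorithm can simulate their random activations. In the other direction, Theorem 2(a) makes any fractional algorithm for a matroid polytope integral. It loses a factor $O(\log r)$ in both consistency and robustness.

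#### 2.1.2 Applications to packing with predictions

With no prediction, an algorithm can pick one of the profit classes $[2^i,2^{i+1})$ uniformly at random and accept its elements greedily. This standard method [1] earns at least $\mathrm{OPT}/(2+2\log\rho)$ in expectation.

**Proposition 2.** *Fix $\varepsilon\in(0,1]$, and consider either feasible fractional predictions or $(1+\varepsilon)$-feasible integral predictions. The best consistency of an integral algorithm is*

- *$(\log\min\{r,\rho\})^{-1+o(1)}$ for linear objectives;*
- *$(\log r)^{-1+o(1)}$ for monotone submodular objectives.*

*This remains true under the promise that the prediction has value at least $\mathrm{OPT}/(1+\varepsilon)$.*

*Proof.* Theorem 2(a) gives consistency $\Omega(1/\log r)$. For linear objectives, $\mathrm{OPT}\ge w\cdot x/(1+\varepsilon)$, so the algorithm above gives consistency $\Omega(1/\log\rho)$.

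For the impossibility, apply Theorem 1 with $R=\min\{r,\rho\}$, or with $R=r$ in the submodular case. Predict $x_e=1/(1+\varepsilon)$ in the fractional case and $x_e=1$ in the integral case. Both predictions keep the promise, because $\mathrm{OPT}\le w(E)$. ∎

On these instances a fractional algorithm earns at least $\mathrm{OPT}/(1+\varepsilon)$. When $r\ge\rho$, an integral algorithm gains at most a factor $O_\varepsilon((\log\log\rho)^3)$ over the guarantee that needs no prediction.

The transversal case is an admission problem for advertising. Each request lists the ad slots it would accept and needs one of them. The seller must accept or decline at once. The lower bound holds even though the assignment of slots can be postponed until all requests have arrived.

## 3 Rounding Almost Feasible Predictions

### 3.1 The algorithms

Both algorithms maintain several independent sets, initially empty. They choose one of these sets at random beforehand, and accept an element exactly when it joins that set.

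> **Algorithm 1 (fractional predictions).** Let $\ell=1+\lceil\log_{3/2}(4r)\rceil$.
> 1. Choose the output uniformly among $I_1,\dots,I_\ell$.
> 2. When $e$ arrives, *sample* it with probability $x_e$.
> 3. If $e$ is sampled, add it to the first of $I_1,I_2,\dots$ that does not span it.

> **Algorithm 2 (integral predictions, parameter $\ell$).**
> 1. Choose the output uniformly among the $2\ell$ sets $I_{j,1},I_{j,2}$ with $j\in[\ell]$.
> 2. When $e$ arrives with $x_e=1$, try the levels $j=1,\dots,\ell$ in order.
> 3. At level $j$, pick one of $I_{j,1},I_{j,2}$ by a fresh fair coin. If it does not span $e$, add $e$ to it and stop.

**Lemma 6.** *Algorithm 1 has rounding ratio $1/(2\ell)$ on 2-feasible vectors.*

*Proof.* Loops have $x_e=0$ and are never sampled. Let $a_j=\mathbb E\sum_{i\ge j}|I_i|$ at the end of the input, so that $a_1=x(E)\le2r$.

An element goes beyond $I_j$ only if $I_j$ spans it on arrival. This event is independent of whether the element is sampled. Hence
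$$a_{j+1}\le\mathbb E\,x(E\cap\operatorname{span}I_j)\le2\,\mathbb E|I_j|=2(a_j-a_{j+1}).$$
So $a_{j+1}\le\frac23a_j$, and therefore $a_\ell\le1/2$.

Thus $I_\ell$ is empty with probability at least $1/2$ when $e$ arrives. In that case $e$ joins one of $I_1,\dots,I_\ell$ with probability $x_e$. The choice of the output is independent of all this. ∎

Write $\operatorname{null}(S)=|S|-\mathrm{rk}(S)$.

**Lemma 7.** *Suppose $|S'|\le(1+\varepsilon)\,\mathrm{rk}(S')$ for all $S'\subseteq S$. Then a uniformly random subset of $S$ has expected nullity at most $2^{-1-1/\varepsilon}\operatorname{null}(S)$.*

*Proof.* Let $Q_p$ contain each element of $S$ independently with probability $p$, and put $\varphi(p)=\mathbb E\operatorname{null}(Q_p)$. Let $C_p$ be the union of the circuits in $Q_p$. Differentiating the polynomial $\varphi$ gives
$$p\,\varphi'(p)=\mathbb E\sum_{e\in Q_p}\bigl(\operatorname{null}(Q_p)-\operatorname{null}(Q_p-e)\bigr)=\mathbb E|C_p| .$$
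Moreover,
$$\operatorname{null}(Q_p)=\operatorname{null}(C_p)\le\frac{\varepsilon}{1+\varepsilon}|C_p|.$$
So $p\varphi'(p)\ge(1+1/\varepsilon)\varphi(p)$, and $\varphi(p)/p^{1+1/\varepsilon}$ is non-decreasing. Compare $p=1/2$ with $p=1$. ∎

**Proof of Theorem 2.**

*Rounding ratio.* Part (a) is Lemma 6.

For part (b), let $S_j$ be the set of elements that reach level $j$, and let $S_{\ell+1}$ be the set of those that fail at every level. The set $S_j$ is determined by the coins of earlier levels. Level $j$ splits it into two parts, each a uniformly random subset, and keeps a basis of each part. By Lemma 7,
$$\mathbb E|S_{j+1}|\le2^{-1/\varepsilon}\,\mathbb E|S_j|,\qquad\text{so}\qquad \mathbb E|S_{\ell+1}|\le2^{-\ell/\varepsilon}|S_1| .$$
Take $\ell=\lceil\varepsilon\log(4r)\rceil$. Since $|S_1|\le2r$, every predicted element is placed with probability at least $1/2$. The rounding ratio is therefore $1/(4\ell)$.

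*Consistency.* Let $c$ be the rounding ratio. Let $Q$ be the sampled set in Algorithm 1, or the predicted set in Algorithm 2. Let $Q_{>e}$ be the part of $Q$ that arrives after $e$, and write $f(e\mid S)=f(S+e)-f(S)$.

Add the elements of $I\subseteq Q$ in reverse order of arrival. Submodularity gives
$$f(I)\ge\sum_{e\in I}f(e\mid Q_{>e}).$$
The event $e\in I$ is independent of $Q_{>e}$, and all marginal values are non-negative. Therefore
$$\mathbb E f(I)\ge c\sum_e x_e\,\mathbb E f(e\mid Q_{>e})=c\,F(x).$$

For linear objectives, we may instead run Algorithm 2 with $\ell=\lceil\varepsilon\log(2\rho)\rceil$. Then
$$\mathbb E\,w(S_{\ell+1})\le\rho\,2^{-\ell/\varepsilon}|S_1|\le w(S_1)/2,$$
so the consistency is again $1/(4\ell)$. ∎

## 4 Conclusion

Under a matroid constraint, rounding online costs a factor $(\log r)^{1-o(1)}$, even for vectors that are almost integral. In the worst case, this cancels essentially all the benefit of a fractional or slightly infeasible prediction.

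Two quantitative gaps remain. Our bounds on the rounding ratio differ by a factor $(\log\log r)^3$. Also, when the violation $\varepsilon$ tends to zero with $r$, constant consistency with integral predictions is possible for $\varepsilon=O(1/\log r)$ and impossible for $\varepsilon=\omega\bigl((\log\log r)^{3/2}/\sqrt{\log r}\bigr)$. We do not know where the threshold lies in between.

## References

[1] B. Awerbuch, Y. Bartal, A. Fiat and A. Rosén. Competitive non-preemptive call control. SODA, 1994.

[2] Y. Azar, J. Naor and R. Rom. The competitiveness of on-line assignments. *J. Algorithms* 18, 1995.

[3] É. Bamas, A. Maggiori and O. Svensson. The primal-dual method for learning augmented algorithms. NeurIPS, 2020.

[4] B. Bollobás. On generalized graphs. *Acta Math. Acad. Sci. Hungar.* 16, 1965.

[5] N. Buchbinder, J. Naor, R. Ravi and M. Singh. Approximation algorithms for online weighted rank function maximization under matroid constraints. arXiv:1205.1477.

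[6] D. Choo, B. Jin and Y. Shin. Learning-augmented online bipartite fractional matching. arXiv:2505.19252.

[7] J. Edmonds. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* 71B, 1967.

[8] J. Edmonds. Matroids and the greedy algorithm. *Math. Programming* 1, 1971.

[9] M. Feldman, O. Svensson and R. Zenklusen. Online contention resolution schemes. arXiv:1508.00142.

[10] H. Fu, P. Lu, Z. G. Tang, A. Turkieltaub, H. Wu, J. Wu and Q. Zhang. Oblivious online contention resolution schemes. arXiv:2111.10607.

[11] E. Grigorescu, Y.-S. Lin and M. Song. Learning-augmented algorithms for online concave packing and convex covering problems. arXiv:2411.08332.

[12] D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Math. Programming* 82, 1998.

[13] E. Lee and S. Singla. Optimal online contention resolution schemes via ex-ante prophet inequalities. ESA, 2018.

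[14] A. Lindermayr, N. Megow and L. Paul. Consistency-robustness tradeoffs for online bipartite allocation with multiple stages. arXiv:2609.15837.

[15] J. Naor, A. Srinivasan and D. Wajc. Online dependent rounding schemes for bipartite matchings, with applications. arXiv:2301.08680.

[16] Nguyễn Kim Thắng and C. Dürr. Online primal-dual algorithms with predictions for packing problems. arXiv:2110.00391.
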